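# Divergence Rates and Early Stopping under CP Degeneracy in Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares tensor regression under a CANDECOMP/PARAFAC (CP) rank constraint may have no solution. In practice one runs alternating least squares (ALS) anyway and stops after $t$ sweeps. The CP parameters are known to diverge. This article determines how fast they diverge and how good the stopped iterate is. For every rank up to the smallest dimension and almost every response, degeneracy rules out an excess loss of order $o(1/t)$. For ranks two and three and almost every degenerate response, a run that approaches the infimum has excess loss asymptotic to $c/t$, and CP magnitude asymptotic to $c'\sqrt t$ or $c't$. For higher ranks we find the exact law on open sets of data that realize every grouping of the diverging components. The growth exponent is given by a linear complementarity problem and can be any real number at least $1/2$. When the true coefficient is a degenerate tensor of Jordan type, well-initialized ALS attains the error bound known for penalized estimators, with $1/t$ in place of the penalty bias. With one diverging group, order $n$ sweeps are necessary, and we derive the limit distribution. Finally, a multiplicative extrapolation step improves the excess loss from $1/t$ to $\exp(-c\sqrt t)$.

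## 1 Introduction

Tensor linear regression with a low CP rank is usually fitted by updating one factor matrix at a time (Zhou et al., 2013). The set of low-rank tensors is not closed (de Silva and Lim, 2008), so the least squares problem may have no solution. Zhou, Wong and He (2020), extending Krijnen et al. (2008), proved that the CP parameters of every minimizing sequence then diverge, and they analyzed a penalized estimator. They left open the statistical behavior of the unpenalized algorithm stopped after finitely many iterations. Having no growth rate available, they also had to detect divergence by an empirical curve fit.

The accompanying slowdown of ALS is known as a swamp. It has been studied numerically and through model problems (Mitchell and Burdick, 1994; Paatero, 2000; Mohlenkamp, 2019). The convergence rates that we know of assume that a solution exists or that the parameters stay bounded (Uschmajew, 2012; Espig et al., 2015; Hu et al., 2025). Stegeman and De Lathauwer (2011) and Stegeman (2013) describe the limits of diverging components, but not the speed at which an algorithm approaches them.

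This article makes three contributions. First, we derive the exact asymptotics of ALS under degeneracy by reducing it to a Lotka–Volterra recursion, with one variable for each group of diverging components. Second, we give a statistical theory of early stopping, consisting of an error bound with dimension-free constants and a limit distribution. Third, we show that a simple extrapolation reduces the number of sweeps needed for accuracy $\epsilon$ from order $1/\epsilon$ to $O(\log^2(1/\epsilon))$. The exact asymptotics cover almost all degenerate data for ranks up to three. For higher ranks they cover open sets of data, which we do not claim to be exhaustive.

Section 2 introduces the notation and the algorithm. Section 3 presents the results with examples, and Section 4 draws consequences for numerical work. All proofs are in Section S.1.

## 2 Preliminary

### 2.1 Tensor basics and Jordan tensors

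Fix $D\ge3$ and $2\le R\le\min_dp_d$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $(\cdot)^+$ for the Moore–Penrose inverse, and $A_{(d)}$ for the mode-$d$ unfolding of $A\in\mathbb R^{p_1\times\cdots\times p_D}$. A CP parameter $\theta=(B_1,\dots,B_D)$, with $B_d=(\beta_{d,1},\dots,\beta_{d,R})$, has tensor and magnitude
$$A=\sum_{r=1}^R\beta_{1,r}\circ\cdots\circ\beta_{D,r},\qquad \mathcal M(\theta)=\sum_{r=1}^R\prod_{d=1}^D\|\beta_{d,r}\|.$$
Let $\mathcal X$ be the closure of the set of these tensors. A tensor in $\mathcal X$ is *concise* if all its unfoldings have rank $R$. For matrices $g=(g_1,\dots,g_D)$, let $g\cdot T=T\times_1g_1\cdots\times_Dg_D$.

Let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb R^k$, and define
$$J_k=\sum_{i_1+\dots+i_D=k-1}e_{i_1}\circ\cdots\circ e_{i_D},\qquad J_k'=\sum_{i_1+\dots+i_D=k+1}e_{i_1}\circ\cdots\circ e_{i_D}.$$
For $D=3$, $J_2$ is the standard tensor of rank three and border rank two. Take distinct real nodes $x_1,\dots,x_k$ with sum zero, and put $\nu(x)=(1,x,\dots,x^{k-1})^\top$ and $u=\frac12\sum_rx_r^2$. Then
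$$T_k(x):=\sum_{r=1}^k\frac{\nu(x_r)\circ\cdots\circ\nu(x_r)}{\prod_{s\ne r}(x_r-x_s)}=J_k+uJ_k'+O(u^{3/2}).\tag{1}$$
Indeed, an entry with index sum $j$ is a divided difference of $x^j$. It therefore equals the complete symmetric polynomial of degree $j-k+1$ in the nodes. Thus $J_k$ is the limit of a group of $k$ diverging components.

For a partition $k_1\ge k_2\ge\cdots$ of $R$, let $J=\bigoplus_bJ_{k_b}$ and $T(x)=\bigoplus_bT_{k_b}(x_b)$ be block diagonal. Let $m$ be the number of parts with $k_b\ge2$. For $b\le m$, let $E_b$ equal $J'_{k_b}$ in block $b$ and zero elsewhere.

We call $g\cdot J$ a *Jordan tensor* of type $(k_b)$ if every $g_d\in\mathbb R^{p_d\times R}$ has rank $R$. The name follows the related canonical form of Stegeman (2013). A Jordan tensor lies in $\mathcal X$, and its rank exceeds $R$ when $m\ge1$ (Lemma S.1).

### 2.2 Tensor linear regression and ALS

We observe $y_i=\langle A_0,X_i\rangle+\xi_i$ for $i=1,\dots,n$. Let $ZA=(\langle A,X_i\rangle)_{i\le n}$ and $\langle A,A'\rangle_n=\langle ZA,ZA'\rangle/n$. The loss is
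$$F(A)=\|y-ZA\|^2/(2n).$$
The problem is *degenerate* if no tensor of rank at most $R$ attains $F_{\inf}=\min_{\mathcal X}F$. The following restricted eigenvalue condition is in force throughout.

**Assumption 1.** There are $S_1,S_2>0$ such that $S_1\|A\|^2\le\|A\|_n^2\le S_2\|A\|^2$ whenever all unfoldings of $A$ have rank at most $4R$.

This holds if $Z$ has full column rank. It also holds with high probability for well-conditioned sub-Gaussian designs when $n\ge C(R^D+R\sum_dp_d)$, by the covering bound of Rauhut et al. (2017).

A *sweep* of ALS minimizes the loss over $B_1,\dots,B_D$ in turn, with ties broken arbitrarily. We write $\theta_t$ and $A^{(t)}$ for the parameter and the tensor after $t$ sweeps. The letters $c$ and $C$ denote positive constants whose values may vary.

## 3 Examples, theory and solution

### 3.1 Existence of slow convergence

The first result holds for every rank $R\le\min_dp_d$ and every starting value.

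**Theorem 1.** *For Lebesgue almost every $y$ the following holds. If the problem is degenerate, there is $c>0$ such that every ALS sequence satisfies*
$$\limsup_{t\to\infty}\ t\,\{F(A^{(t)})-F_{\inf}\}\ge c.$$

Exact rates require a description of the limit. Let $A_*=g_*\cdot J$ be a Jordan tensor. For $W=(W_1,\dots,W_D)$ with $W_d\in\mathbb R^{p_d\times R}$, let $\mathcal L$ be the derivative at zero of $W\mapsto(g_*+W)\cdot J$. Put $\mathcal H=\ker\mathcal L$ and $\mathcal E_b=g_*\cdot E_b$.

**Definition 1.** The tensor $A_*$ is a *regular point* of $F$ if the following two conditions hold.

- (R1) The function $W\mapsto F((g_*+W)\cdot J)$ has zero gradient at zero, and its Hessian $H$ there is positive semidefinite with kernel $\mathcal H$.
- (R2) For every $b\le m$, $\mu_b:=\langle\nabla F(A_*),\mathcal E_b\rangle>0$.

These are the usual second-order and strict complementarity conditions. The next theorem shows that they are typical.

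**Theorem 2.** *(a) For every partition of $R$, there is a nonempty open set of $y$ for which $F$ has a unique minimizer over $\mathcal X$, and this minimizer is a regular point of that type.*

*(b) If $R\le3$, then for almost every $y$ all local minimizers of $F$ over $\mathcal X$ are regular points.*

Theorems 1 and 2 are proved in Section S.1.2.

### 3.2 Characterization of divergence

The space $\mathcal H$ consists of the infinitesimal symmetries of $A_*$. These leave $A_*$ fixed, but they contract or spread the nodes of nearby tensors. By Lemma S.2, each $W\in\mathcal H$ has the form $W_d=g_{*d}Y_d$ with $Y_d$ upper triangular. The diagonal of $Y_d$ in block $b\le m$ is an arithmetic progression, whose difference $\alpha_b$ does not depend on $d$. The map $\chi:W\mapsto(2\alpha_b)_{b\le m}$ sends $\mathcal H$ onto $\mathbb R^m$.

Partition $H$ into $D\times D$ blocks according to the modes. Let $N$ be its block lower triangular part, including the diagonal, and let $N_{\mathcal H}$ be the compression of $N$ to $\mathcal H$. Define the $m\times m$ matrix
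$$K=\chi N_{\mathcal H}^{-1}\chi^\top.\tag{2}$$
We show in Section S.1.3 that $K+K^\top$ is positive definite. Hence (Cottle et al., 1992) there is exactly one $v\in\mathbb R^m$ with
$$v\ge0,\qquad Kv\ge\mathbf 1,\qquad v^\top(Kv-\mathbf 1)=0.\tag{3}$$

**Theorem 3.** *Let $A_*$ be a regular point with $m\ge1$. If $A^{(0)}$ is close enough to $A_*$, then $\|A^{(t)}-A_*\|\asymp t^{-1}$, $F(A^{(t)})-F(A^{(t+1)})\asymp t^{-2}$, and*
$$t\,\{F(A^{(t)})-F(A_*)\}\to\sum_{b=1}^mv_b,\qquad \frac{\log\mathcal M(\theta_t)}{\log t}\to\max_{b\le m}\frac{k_b-1}2\,(Kv)_b.$$
*If $m=1$, the first limit is $1/K$, and $\mathcal M(\theta_t)/t^{(k_1-1)/2}$ has a finite positive limit.*

For $R\le3$ there is at most one diverging group. Theorem 2 then gives a statement that does not refer to the limit tensor.

**Corollary 1.** *Let $R\le3$. For almost every $y$, if the problem is degenerate and $F(A^{(t)})\to F_{\inf}$, then*
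$$F(A^{(t)})-F_{\inf}\sim c/t,\qquad\text{and either}\quad\mathcal M(\theta_t)\sim c'\sqrt t\quad\text{or}\quad\mathcal M(\theta_t)\sim c't.$$
*The two cases correspond to two and three diverging components, respectively.*

**Example 1.** Consider the rank-two approximation of the $2\times2\times2$ tensor $A_0=J_2-\delta\,e_1\circ e_1\circ e_1$, with $\delta>0$ small. Here $K=4$, and ALS started near $J_2$ satisfies
$$\|A^{(t)}-A_0\|^2-\delta^2\sim\frac1{2t}.$$
The constant depends neither on $\delta$ nor on the starting value.

**Example 2.** Let $D=3$, $R=p_d=4$ and $A_*=J_2\oplus J_2$. For every real $\gamma\ge1$ there are a design and a response for which $A_*$ is the unique minimizer, and ALS started near $A_*$ has $\mathcal M(\theta_t)=t^{\gamma/2+o(1)}$. The design couples the two pairs, so that one drives the other to diverge faster than it would alone.

Theorem 3, Corollary 1 and both examples are proved in Section S.1.4. For symmetric $K$, (3) is the dual optimality condition of a hard-margin support vector machine. This parallels gradient descent for separable logistic regression (Soudry et al., 2018), where the infimum is also not attained.

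### 3.3 The effect of early stopping

We now treat $A^{(t)}$ as an estimator. Let $A_*=g_*\cdot J$ be a Jordan tensor equal or close to $A_0$. It need not be a regular point, and the problem may or may not be degenerate. Define
$$\eta=\sup\{\langle\nabla F(A_*),A\rangle:\ \|A\|=1,\ \operatorname{rank}A_{(d)}\le2R\text{ for all }d\}.$$

**Theorem 4.** *Suppose the singular values of all $g_{*d}$ lie in $[1/\kappa,\kappa]$. There are $c,C>0$, depending only on $D,R,\kappa,S_1,S_2$, such that $\eta\le c$ and $\|A^{(0)}-A_*\|\le c$ imply*
$$\|A^{(t)}-A_*\|^2\le C\,(\eta^2+1/t)\qquad\text{for all }t\ge1.$$

The proof is in Section S.1.5. For $R=2$, every concise tensor in $\mathcal X$ is a Jordan tensor (Section S.1.2).

Take a well-conditioned sub-Gaussian design with independent sub-Gaussian errors. Put $d_R=R^D+R\sum_dp_d$ and $\delta=\|A_0-A_*\|$. Dudley's bound with the covering estimate above, together with the Cauchy–Schwarz inequality, gives $\eta=O_p(\sqrt{d_R/n}+\delta)$. If this rate tends to zero, then uniformly in $t$,
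$$\|A^{(t)}-A_0\|^2\le O_p(d_R/n)+O_p(\delta^2)+C/t.$$
This is the bound of Theorem 5 in Zhou, Wong and He (2020), with $1/t$ replacing the bias of the penalty. Any $t\ge n/d_R$ suffices, and running longer does not spoil the bound.

The next theorem shows that the term $1/t$ is sharp. Fix the dimensions. Let the $X_i$ be i.i.d. with positive definite second moment $\Sigma$, and write $\langle A,A'\rangle_\Sigma=\langle A,\Sigma A'\rangle$. Let the errors be i.i.d., independent of the covariates, with mean zero and variance $\sigma^2>0$. Suppose that $A_0=A_*$ is a Jordan tensor with $m=1$, and compute $K$ from the population loss $\frac12\|A-A_0\|_\Sigma^2$.

Let $\Pi$ be the $\Sigma$-orthogonal projection onto the range of $\mathcal L$, and let $E^\perp$ be $(I-\Pi)\mathcal E_1$ scaled to unit $\Sigma$-norm. Take $G\sim\mathcal N(0,\Sigma^{-1})$. Then $\zeta=\langle G,E^\perp\rangle_\Sigma$ is standard normal and independent of $\Pi G$. For $0<\tau<\infty$ define $V(\tau,\zeta)>\max(\zeta,0)$ by
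$$\int_{V(\tau,\zeta)}^\infty\frac{dx}{x^2(x-\zeta)}=\tau,$$
and put $V(\infty,\zeta)=\max(\zeta,0)$.

**Theorem 5.** *Fix a starting value whose tensor is close enough to $A_0$, and let $n\to\infty$ and $t_n\to\infty$.*

*(a) If $t_n/n\to0$, then $t_n\|A^{(t_n)}-A_0\|_\Sigma^2\to1/(2K)$ in probability.*

*(b) If $t_n/n\to\tau\in(0,\infty]$, then in distribution*
$$\frac{\sqrt n}\sigma\,(A^{(t_n)}-A_0)\ \to\ \Pi G+V(K\sigma^2\tau,\zeta)\,E^\perp.$$

The proof is in Section S.1.6. Root-$n$ consistency thus requires order $n$ sweeps. The case $\tau=\infty$ is the half-space limit familiar from Chernoff (1954). Since $V$ is positive and decreasing in $\tau$, stopping earlier strictly increases the limiting loss at such a coefficient.

### 3.4 Strategy to overcome slow convergence

Late in a degenerate run, each sweep is nearly an infinitesimal symmetry of $A_*$. Exponentiating it gives a step of fixed size that hardly moves the tensor. Fix $\lambda>0$ and modify ALS as follows.

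> After each sweep whose number is a perfect square, let $B_d$ and $B_d'$ be the factors before and after that sweep. Put $\Xi_d=(B_d'-B_d)B_d^+$ and $\|\Xi\|^2=\sum_d\|\Xi_d\|^2$. Replace all $B_d'$ by $\exp(\lambda\Xi_d/\|\Xi\|)B_d'$ if this lowers the loss.

**Theorem 6.** *Let $A_*$ be a regular point with $m\ge1$. If $\lambda$ is small enough and $A^{(0)}$ is close enough to $A_*$, the modified algorithm satisfies*
$$F(A^{(t)})-F(A_*)\le C\exp(-c\sqrt t).$$

The proof is in Section S.1.7. The step requires no knowledge of the type of $A_*$. It is a multiplicative relative of the line search of Rajih et al. (2008), normalized as in Nacson et al. (2019).

## 4 Implications for numerical experiments

We report no new simulations, but the results bear on two numerical practices.

The first is the detection of degeneracy. Zhou, Wong and He (2020) use $R\in\{2,3\}$ and fit $at^b+c$ to the increments of $\mathcal M(\theta_t)$. Roughly, they declare divergence if $c$ is appreciably positive or $b\ge-1/2$. By Corollary 1, a diverging triple corresponds to the first condition, whereas a diverging pair lies exactly on the cutoff $b=-1/2$. A more direct statistic for $R\le3$ is
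$$\log_2\{\mathcal M(\theta_{2t})/\mathcal M(\theta_t)\}.$$
For almost every $y$, along runs that approach the infimum, it tends to $0$, $1/2$ or $1$ according as no, two or three components diverge. Noiseless data are exceptional: a pair then grows like $t^{1/4+o(1)}$ (Section S.1.6).

The second is the choice of tolerance. In the regime of Theorem 5(a), a sweep lowers the loss by order $t^{-2}$. Stopping when this decrease reaches the seemingly natural level $1/n$ therefore leaves an estimation error of order $n^{-1/4}$. Root-$n$ accuracy requires a tolerance of order $n^{-2}$.

## S.1 Proof details

### S.1.1 Two lemmas on Jordan tensors

Identify $\mathbb R^R$ with the algebra $\mathcal A=\bigoplus_b\mathbb R[x]/(x^{k_b})$ through the monomial bases. As a multilinear form,
$$J(f_1,\dots,f_D)=\ell(f_1\cdots f_D),$$
where $\ell$ adds up the coefficients of $x^{k_b-1}$. The pairing $\ell(ff')$ is nondegenerate. Passing from tensors to algebras in this way is a known device (Bläser and Lysikov, 2016). We need a quantitative real version.

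**Lemma S.1.** *Let $A_*=g_*\cdot J$, and let $A$ be a sum of $R$ rank-one terms with $\varepsilon=\|A-A_*\|\le c$. Then $A=g\cdot T(x)$ term by term, where $\|g-g_*\|\le C\varepsilon$ and $u_b=\frac12\sum_rx_{b,r}^2\le C\varepsilon$. The constants depend only on $D$, $R$ and bounds on the singular values of the $g_{*d}$.*

*Proof.* The column space of $A_{(d)}$ has dimension $R$, contains the $\beta_{d,r}$, and is within $O(\varepsilon)$ of that of $g_{*d}$. It has a basis $\tilde g_d=g_{*d}+O(\varepsilon)$ with $g_{*d}^+\tilde g_d=I$. Hence $A=\tilde g\cdot T$ with $T=g_*^+\cdot A=J+O(\varepsilon)$, and it suffices to treat $T$.

Insert $1\in\mathcal A$ in all but two modes of $T$. The resulting bilinear form is close to $\ell(ff')$, so it is nondegenerate. Since $D\ge3$, no factor of $T$ vanishes on $1$, and the factors in each mode are independent. Therefore
$$T(f_1,\dots,f_D)=\sum_r\lambda_r\prod_d(\pi_df_d)_r$$
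with linear bijections $\pi_d:\mathcal A\to\mathbb R^R$ that send $1$ to the vector of ones.

Multiply vectors in $\mathbb R^R$ entrywise. Inserting $f,f'$ in distinct modes $d,d'$ has the same effect as inserting $\pi_d^{-1}(\pi_df\cdot\pi_{d'}f')$ and $1$. Testing in a third mode gives
$$\pi_d^{-1}(\pi_df\cdot\pi_{d'}f')=ff'+O(\varepsilon\|f\|\|f'\|).$$
Taking $f=1$ shows that $\pi_d^{-1}\pi_{d'}=I+O(\varepsilon)$. So the product $f*f'=\pi_1^{-1}(\pi_1f\cdot\pi_1f')$ is within $O(\varepsilon)$ of the product of $\mathcal A$.

The element $a=\bigoplus_b(b+x)$ generates $\mathcal A$, so its $*$-powers $a^{*i}$, $0\le i<R$, also form a basis. The entries of $\pi_1a$ are therefore distinct. They are the roots of the characteristic polynomial of $f\mapsto a*f$, which is $\prod_b(x-b)^{k_b}+O(\varepsilon)$.

Write the roots near $b$ as $c_b+x_{b,r}$ with $\sum_rx_{b,r}=0$, and put $q_b(x)=\prod_r(x-x_{b,r})$. Factorization into coprime monic factors is locally analytic. Hence $c_b=b+O(\varepsilon)$ and $q_b=x^{k_b}+O(\varepsilon)$. The coefficient of $x^{k_b-2}$ in $q_b$ is $-u_b$, so $u_b=O(\varepsilon)$.

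Let $\psi$ be the linear map sending $a^{*i}$ to $\bigoplus_b\{(c_b+x)^i\bmod q_b\}$. Then $\psi=I+O(\varepsilon)$ and $(\pi_1f)_{b,r}=(\psi f)_b(x_{b,r})$. By nondegeneracy, there is $\varphi=1+O(\varepsilon)$ with
$$T(\psi^{-1}f,1,\dots,1)=\ell(\varphi f\bmod q)\quad\text{for all }f.$$
Lagrange interpolation gives $\lambda_{b,r}=\varphi_b(x_{b,r})/q_b'(x_{b,r})$. Thus $T$ is $T(x)$ composed with $\psi\pi_1^{-1}\pi_d$ in each mode $d$, and also with multiplication by $\varphi$ modulo $q$ in mode 1. All these maps are $I+O(\varepsilon)$. ∎

Distinct nodes force $u_b>0$ for $b\le m$. Taking $\varepsilon=0$ therefore shows that $A_*$ has rank above $R$ if $m\ge1$. Let $s$ be the component of $g-g_*$ orthogonal to $\mathcal H$, and let $u=(u_b)_{b\le m}$. By (1),
$$A-A_*=\mathcal Ls+\sum_bu_b\mathcal E_b+O(\varepsilon^2+\sqrt\varepsilon\|u\|),\qquad\varepsilon\asymp\|s\|+\|u\|.\tag{S.1}$$

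For a tuple $Y$ of $R\times R$ matrices put $Y\star T=\sum_dT\times_dY_d$, and let $\mathcal T$ be the space of all $Y\star J$. Since $J$ is concise, $\mathcal H=\{g_*Y:Y\star J=0\}$.

**Lemma S.2.** *(a) Suppose $Y\star J=0$. Then each $Y_d$ is block diagonal and upper triangular. Its diagonal in block $b\le m$ is an arithmetic progression with difference $\alpha_b$ independent of $d$, and $Y\star E_b-2\alpha_bE_b\in\mathcal T$.*

*(b) For every $\alpha\in\mathbb R^m$ there is a diagonal $Y$ with these differences such that $Y\star J=0$ and $Y\star E_b=2\alpha_bE_b$.*

*(c) The $E_b$ are linearly independent modulo $\mathcal T$. Hence the $\mathcal E_b$ are linearly independent modulo the range of $\mathcal L$.*

*Proof.* (a) Write $Y_d^\top f=\gamma_df+\partial_df$ with $\gamma_d=Y_d^\top1$, and put $\gamma=\sum_d\gamma_d$. Evaluating $Y\star J=0$ with all but two arguments equal to $1$ gives
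$$\ell(f'\,\partial_df+f\,\partial_{d'}f'+\gamma ff')=0,\qquad d\ne d'.$$
As $D\ge3$, all $\partial_d$ equal one map $\partial$. Compare this identity for the pair $(ff',f'')$ with the corresponding identity for three arguments $(f,f',f'')$. It follows that $\partial$ is a derivation.

A derivation kills idempotents, so it preserves the blocks. On a block of size $k\ge2$ it equals $\varphi(x)\,d/dx$ with $\varphi(0)=0$. Hence $Y_d^\top x^i=\{\gamma_d(0)+i\alpha\}x^i$ plus higher powers, where $\alpha=\varphi'(0)$. The displayed identity with $f=x^{k-1}$ and $f'=1$ gives $\gamma(0)+(k-1)\alpha=0$.

Now regard $f_1,\dots,f_D$ in this block as polynomials of degree below $k$, with product $Q$. Write $[x^j]Q$ for a coefficient, so that $E_b=[x^{k+1}]Q$. We have $Y_d^\top f=\gamma_df+\varphi\,df/dx-x^kr_d(f)$ for linear maps $r_d$. Therefore
$$Y\star E_b=[x^{k+1}]\Big(\gamma Q+\varphi\frac{dQ}{dx}\Big)-\sum_d\ell\Big(x^{k-2}r_d(f_d)\prod_{d'\ne d}f_{d'}\Big).$$
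The last sum lies in $\mathcal T$. The first term equals $\{\gamma(0)+(k+1)\alpha\}E_b=2\alpha E_b$ plus a combination of the forms $[x^j]Q$ with $j\le k$. These forms lie in $\mathcal T$, because $[x^j]Q=\ell(x^{k-1-j}Q)$ for $j<k$ and $k[x^k]Q=\ell(dQ/dx)$.

(b) In block $b$ take the diagonal entries $\alpha_b\{i-(k_b-1)/D\}$, $0\le i<k_b$.

(c) Suppose $\sum_bc_bE_b=Y\star J$. Evaluate both sides at monomials $x^{i_1},\dots,x^{i_D}$ of block $b$ with $\sum_di_d=k+1$, where $k=k_b$. This gives $c_b=\sum_d\lambda_d(i_d)$, where $\lambda_d(i)=\ell(x^{k+1-i}\,Y_d^\top x^i)$ vanishes for $i\le1$.

Sum over the indices $(i,k-i,1,0,\dots)$ with $1\le i<k$. Separately, sum over $(i,k+1-i,0,\dots)$ with $2\le i<k$. Both sums equal $\sum_{i=2}^{k-1}\{\lambda_1(i)+\lambda_2(i)\}$. So $(k-1)c_b=(k-2)c_b$, and $c_b=0$. Applying $g_*^+$ gives the last claim. ∎

### S.1.2 Proofs of Theorems 1 and 2

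We use standard facts on semialgebraic sets (Bochnak et al., 1998) and a dimension count in the spirit of Qi et al. (2020).

**Lemma S.3.** *Let $\mathcal S\subset\mathcal X$ be a semialgebraic manifold. Suppose that each $A\in\mathcal S$ lies on a line $A+\mathbb RE\subset\mathcal X$ that is not tangent to $\mathcal S$. Then for almost every $y$, no local minimizer of $F$ over $\mathcal X$ lies in $\mathcal S$. In particular, for almost every $y$ all local minimizers are concise.*

*Proof.* At such a minimizer the residual is orthogonal to $Z(T_A\mathcal S+\mathbb RE)$. Tangent vectors have unfoldings of rank at most $2R$, and $E\in\mathcal X$. So this space has dimension $\dim\mathcal S+1$ by Assumption 1. The semialgebraic set of such pairs $(A,y)$ thus has dimension at most $n-1$, and so does its projection to $y$.

For the last claim, stratify $\{A\in\mathcal X:\operatorname{rank}A_{(d)}=r\}$, $r<R$, into manifolds. Write a member $A$ as a limit of concise tensors of rank $R$. Along a subsequence, their mode-$d$ row spaces converge to an $R$-dimensional space $U$ containing the row space of $A_{(d)}$. Moreover $\mathbb R^{p_d}\otimes U\subset\mathcal X$. Choose $a\ne0$ orthogonal to the columns of $A_{(d)}$, and $a'\in U\setminus\{0\}$ orthogonal to its rows. Then $E=a\otimes a'$ is normal to the manifold of matrices of rank $r$, so it is not tangent to the stratum. ∎

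*Proof of Theorem 1.* Put $\Delta_t=F(A^{(t)})-F_{\inf}$. We may assume that $\Delta_t\to0$. By Assumption 1 the sublevel sets of $F$ in $\mathcal X$ are compact, and by Lemma S.3 all minimizers are concise. So eventually the $R$-th singular values of all unfoldings, also within a sweep, exceed a constant that depends only on the data.

A mode-$d$ update from $A$ to $A'$ then multiplies $B_d$ by $I+\Xi$, where $\Xi=(A'-A)_{(d)}A_{(d)}^+$. Since $F(A)-F(A')=\frac12\|A'-A\|_n^2$, we obtain
$$\log\mathcal M(\theta_{t+1})-\log\mathcal M(\theta_t)\le C\sqrt{\Delta_t-\Delta_{t+1}}.$$
Suppose that $\Delta_t\le\delta/t$ for all large $t$. By Cauchy–Schwarz, the right sides over $t\le j<2t$ sum to at most $C\sqrt\delta$. Hence $\mathcal M(\theta_t)=O(t^{C\sqrt\delta})$.

The minimum of $F-F_{\inf}$ subject to $\mathcal M\le M$ is attained, so degeneracy makes it positive. It is a semialgebraic function of $M$, and so it exceeds $M^{-\gamma}$ for some $\gamma$ and all large $M$. Thus $\Delta_t\ge c\,t^{-\gamma C\sqrt\delta}$. This contradicts $\Delta_t\le\delta/t$ if $\gamma C\sqrt\delta<1$. ∎

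*Proof of Theorem 2(a).* The Jordan tensors of a given type form a manifold $\mathcal O$, whose tangent space at $A_*$ is the range of $\mathcal L$. By Lemma S.2(c) and Assumption 1, there is $r\in\mathbb R^n$ orthogonal to the range of $Z\mathcal L$ with $\langle r,Z\mathcal E_b\rangle>0$ for all $b\le m$. For $y=ZA_*-\delta r$,
$$F(A)-F(A_*)=\tfrac12\|A-A_*\|_n^2+\delta\langle r,Z(A-A_*)\rangle/n.$$
The inner product is at least $-C\|A-A_*\|^2$ on $\mathcal X$. Near $A_*$ this follows from (S.1) and continuity, and elsewhere it is immediate. For small $\delta>0$ we get $F(A)-F(A_*)\ge c\|A-A_*\|^2$. So $A_*$ is the unique minimizer, and it is regular.

The constants are locally uniform in $(A_*,r)$. The map $(A,r)\mapsto ZA-r$ on the normal bundle of $Z\mathcal O$ is a local diffeomorphism near the zero section. These responses therefore contain an open set. ∎

*Proof of Theorem 2(b).* By Lemma S.3 we need only consider concise tensors, which we view as real $R\times\cdots\times R$ tensors $T$. We use Buczyński and Landsberg (2014, Proposition 1.1 and Theorem 1.2). For concise $T$ of border rank $R\le3$, these results say the following. Up to complex changes of bases and a permutation of the modes, either $T=J$ for some partition, or $R=3$ and $T$ equals
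$$U=e_0\circ\cdots\circ e_0+\sum_{d=2}^D\sum_{i=1}^2\,(e_i\text{ in modes }1\text{ and }d,\ e_0\text{ elsewhere}).$$

*First case.* Generic real vectors, one for each mode, make all two-mode contractions of $T$ nonsingular. Use them in place of $1$ in the proof of Lemma S.1, for real rank-$R$ tensors tending to $T$. The maps $\pi_d^{-1}\pi_{d'}$ and the products $*$ solve linear systems with nonsingular limits, so they converge.

Thus, after real changes of bases, $T=\ell'(f_1*\cdots*f_D)$ for a real commutative unital algebra with nondegenerate pairing $\ell'(f*f')$. Its multiplication operators have real spectra, being limits of such operators. Its local factors therefore have residue field $\mathbb R$. In dimension at most three they are $\mathbb R[x]/(x^k)$ or $\mathbb R[x,x']/(x,x')^2$, and the latter admits no nondegenerate pairing of this form. Finally, $\ell'=\ell(\varphi\,\cdot)$ for a unit $\varphi$. Hence $T$ is a real Jordan tensor.

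*Second case.* For $d\ge2$, contracting mode $d$ of $U$ with a covector gives rank at most one exactly when the covector annihilates $e_0$. The corresponding lines for $T$ are thus determined by $T$, and so they are real. Extend them to real bases of the modes $d\ge2$.

In these bases, consider the two coefficients of $T$ whose only nonzero index among the modes $2,\dots,D$ is in mode $d$. They are real vectors in mode 1, and they span the same plane for every $d$. A further real change of bases therefore turns $T$ into $U$.

Let $U'$ be the sum, over $2\le d<d'$, of the terms with $e_2$ in mode 1, $e_1$ in modes $d$ and $d'$, and $e_0$ elsewhere. For real $a\ne0$, the tensor $U+aU'$ becomes $J_3$ after rescaling the vectors $e_2$ and reversing the basis of mode 1. So the line $U+\mathbb RU'$ lies in $\mathcal X$. The entry $(2,1,1,0,\dots,0)$ equals one for $U'$ and zero for every $Y\star U$. The line is thus not tangent to the orbit of $U$, and Lemma S.3 excludes this case.

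*Regularity.* For almost every $y$, the squared distance from $y$ has only nondegenerate critical points on each $Z\mathcal O$, by Sard's theorem (Milnor, 1963, §6). This gives (R1). At a local minimizer, (1) gives $\mu_b\ge0$. Choose $g_*$ semialgebraically as a function of $A_*$. By Lemma S.2(c), $\mu_b=0$ is one more independent linear condition on the residual. The dimension count of Lemma S.3 excludes it. ∎

### S.1.3 Analysis of one sweep

A block update depends on the other factors only through the span of their Khatri–Rao product (see Kindermann and Navasca, 2011). Near $A_*$, a sweep is therefore a smooth function of the tensor, even though the parameters diverge.

Let $A=g\cdot T(x)$ be as in Lemma S.1. Put $\Phi_A(W)=(I+W_dg_{*d}^+)_d\cdot A$, let $\mathcal L_A$ be its derivative at zero, and define
$$z(A)=\mathcal L_A^\top\nabla F(A).$$
Note that $\mathcal L_A=\mathcal L+O(\varepsilon)$. For bounded $Y$ with $Y\star J=0$, put $W^Y_d=g_dY_d(g_{*d}^+g_d)^{-1}=g_{*d}Y_d+O(\varepsilon)$. Then
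$$\mathcal L_AW^Y=g\cdot\{Y\star T(x)\}=\sum_bu_b\,g_*\cdot(Y\star E_b)+O(\sqrt\varepsilon\|u\|).\tag{S.2}$$

The nodes are not uniquely determined by $\theta$, so we track angles instead. For $r\ne r'$ in group $b$, let $a_{rr'}$ be the sine of the angle between $\beta_{1,r}$ and $\beta_{1,r'}$. The vector $g_1\nu(x_r)$ and the divided difference of $g_1\nu$ at $x_r,x_{r'}$ equal $g_{*1}e_0$ and $g_{*1}e_1$ up to $O(\sqrt\varepsilon)$, where $e_0,e_1$ refer to block $b$. Hence, with constants $c_b,c_b'>0$,
$$a_{rr'}=\{c_b+O(\sqrt\varepsilon)\}\,|x_r-x_{r'}|,\qquad\prod_d\|\beta_{d,r}\|=\frac{c_b'+O(\sqrt\varepsilon)}{\prod_{r'\ne r}a_{rr'}}.\tag{S.3}$$
We now redefine $u_b$ as $\sum_{r<r'}a_{rr'}^2/(2k_bc_b^2)$. This changes it by a factor $1+O(\sqrt\varepsilon)$, so (S.1) and (S.2) remain valid. Small changes of the directions $\beta_{1,r}$ preserve the groups.

For later use, we allow $H$ to come from a reference least squares loss that satisfies (R1). Suppose that its Hessian, and its gradient at $A_*$, differ from those of $F$ by at most $\delta$. Put $\bar\varepsilon=\varepsilon+\delta$, and let $P$ be the orthogonal projection onto $\mathcal H$.

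**Lemma S.4.** *Let $\bar\varepsilon$ be small and $z=z(A)$.*

*(a) A sweep multiplies $B_d$ by $I+W_dg_{*d}^+$, where $W=-N^{-1}z+O(\bar\varepsilon\|z\|)$. The new tensor $A'$ satisfies $F(A)-F(A')\asymp\|z\|^2$ and $z(A')=z+HW+O(\bar\varepsilon\|z\|)$.*

*(b) $\varepsilon\le C(\|z\|+\|z(A_*)\|+\|u\|)$.*

*(c) $Pz=\chi^\top(u_b\langle\nabla F(A),\mathcal E_b\rangle)_{b\le m}+O(\varepsilon\|z\|+\sqrt\varepsilon\|u\|\|\nabla F(A)\|)$.*

*(d) Multiplying $B_1$ by $I+\Xi$, with $\Xi$ small, changes each $\log a_{rr'}^2$ in group $b$, and hence $\log u_b$, by $\Lambda_b(\Xi)+O(\sqrt\varepsilon\|\Xi\|+\|\Xi\|^2)$. Here $\Lambda_b$ is a linear form with $\Lambda_b(W_1g_{*1}^+)=(\chi W)_b$ for $W\in\mathcal H$.*

*Proof.* (a) Since $g_{*d}^+B_d$ is invertible, a sweep is block minimization of $F\circ\Phi_A$ started at $W=0$. Each block problem is a uniformly strongly convex quadratic. So $\|W\|\le C\|z\|\le C\bar\varepsilon$, and the loss falls by order $\|W\|^2$. The optimality conditions
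$$\nabla_d(F\circ\Phi_A)(W_1,\dots,W_d,0,\dots,0)=0$$
expand to $z+NW=O(\bar\varepsilon\|W\|)$.

For the reference loss, $\langle z(\Phi_{A_*}(W)),W'\rangle$ is the derivative of $F\circ\Phi_{A_*}$ at $W$ in the direction $(W'_d+W'_dg_{*d}^+W_d)_d$. This is $\langle HW,W'\rangle+O(\|W\|^2\|W'\|)$. So the derivative of $z$ at $A_*$, composed with $\mathcal L$, is $H$ for the reference loss and $H+O(\delta)$ for $F$. The claim follows from $A'-A=\mathcal LW+O(\bar\varepsilon\|W\|)$.

(b) The same derivative and (S.1) give $z=z(A_*)+Hs+O(\|u\|+\bar\varepsilon\varepsilon)$. Now use $\|s\|\le C\|Hs\|$ and $\varepsilon\asymp\|s\|+\|u\|$.

(c) Pair (S.2) with $\nabla F(A)$. The left side is $\langle z,g_*Y\rangle+O(\varepsilon\|z\|)$. By Lemma S.2(a), $g_*\cdot(Y\star E_b)=2\alpha_b\mathcal E_b+\mathcal L_AW'+O(\varepsilon)$ for a bounded $W'$. The middle term contributes $O(\|u\|\|z\|)$.

(d) The sine is the area spanned by the two vectors divided by their lengths. Its logarithm therefore changes by $\operatorname{tr}\{(P_{rr'}-P_r-P_{r'})\Xi\}+O(\|\Xi\|^2)$, where the matrices project onto the plane and the two lines. Up to $O(\sqrt\varepsilon)$, the plane is spanned by $g_{*1}e_0$ and $g_{*1}e_1$, and both lines by $g_{*1}e_0$. For $\Xi=g_{*1}Y_1g_{*1}^+$ with $Y\star J=0$, these limiting subspaces are invariant by Lemma S.2(a), and the trace is $\alpha_b$. ∎

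Let $H_0$ be the block diagonal part of $H$. It is positive definite, and $N+N^\top=H+H_0$. Thus $\langle NW,W\rangle=\frac12\langle H_0W,W\rangle$ on $\mathcal H$. It follows that $N_{\mathcal H}$ is invertible and that $K+K^\top$ is positive definite.

Write $z=NN_{\mathcal H}^{-1}Pz+z^\perp$, where $z^\perp\in\mathcal H^\perp$. The matrix $I-HN^{-1}$ fixes the first summand and preserves $\mathcal H^\perp$. On $\mathcal H^\perp$ it lowers $|z|_*^2:=\langle H^+z,z\rangle$ by $\langle H_0N^{-1}z,N^{-1}z\rangle$, so it is a strict contraction there (compare Keller, 1965). Lemma S.4(a) now gives, for some $\rho<1$,
$$|z^\perp(A')|_*\le\rho|z^\perp|_*+C\bar\varepsilon\|z\|,\qquad W=-N_{\mathcal H}^{-1}Pz+O(\|z^\perp\|+\bar\varepsilon\|z\|).\tag{S.4}$$
Below, $\rho<1$ may be increased from line to line.

### S.1.4 Proofs of Theorem 3, Corollary 1 and the examples

*Proof of Theorem 3.* Here $\delta=0$ and $z(A_*)=0$. Put $w_b=\mu_bu_b$ and $\Delta=F(A)-F(A_*)$. Expanding $F$ first at $g\cdot J$ and then at $A_*$ gives
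$$\Delta=\Big\{\tfrac12\langle Hs,s\rangle+\sum_bw_b\Big\}\{1+O(\sqrt\varepsilon)\}.\tag{S.5}$$
Lemma S.4(c) becomes $Pz=\chi^\top w+O\{\sqrt\varepsilon(\|z\|+\|w\|)\}$. Since $\chi^\top$ is injective, Lemma S.4(b) gives
$$\varepsilon\asymp\|z\|\asymp\|z^\perp\|+\|w\|.\tag{S.6}$$

*Convergence.* By (S.5), $\Delta\ge c\varepsilon^2$ near $A_*$. A sweep lowers $\Delta$ and moves the tensor by $O(\varepsilon)$, so the iterates stay as close to $A_*$ as we wish. Also $\Delta\le C\|z\|$, and Lemma S.4(a) yields $\Delta_t-\Delta_{t+1}\ge c\Delta_t^2$. Hence $\Delta_t$ and $\|w_t\|$ are $O(1/t)$.

*Reduction to $w$.* By (S.4) and (S.6), $|z_{t+1}^\perp|_*\le\rho|z_t^\perp|_*+C\|w_t\|^2$. By Lemma S.4(d), $\|w_{t+1}\|/\|w_t\|=1+O(\varepsilon_t)$. Summing the geometric series gives
$$\|z_t^\perp\|\le C(\rho^t+\|w_t\|^2),\qquad W_t=-N_{\mathcal H}^{-1}\chi^\top w_t+O(\rho^t+\|w_t\|^{3/2}).\tag{S.7}$$
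In particular $\varepsilon_t=O(1/t)$. Lemma S.4(d) then gives
$$\log w_{b,t+1}-\log w_{b,t}=-(Kw_t)_b+O(t^{-3/2}),\tag{S.8}$$
and the same formula holds for the increments of each $\log a_{rr'}^2$ in group $b$.

*The limit.* The sequence $v_t=tw_t$ is bounded, and the increments of its logarithm are $(\mathbf 1-Kv_t)/t+O(t^{-3/2})$. We use the classical Lyapunov function for Lotka–Volterra systems (Takeuchi and Adachi, 1980),
$$\Psi_t=\sum_b\{v_{b,t}-v_b-v_b\log(v_{b,t}/v_b)\}\ge0,$$
where the logarithmic term is omitted if $v_b=0$. By (3), $(v_t-v)^\top(\mathbf 1-Kv)\le0$. Therefore
$$\Psi_{t+1}-\Psi_t=\frac{(v_t-v)^\top(\mathbf 1-Kv_t)}t+O(t^{-3/2})\le-\frac{c\|v_t-v\|^2}t+O(t^{-3/2}).$$
So $\Psi_t$ converges and $\liminf\|v_t-v\|=0$. Hence $\Psi_t\to0$ and $v_t\to v$, where $v\ne0$ by (3).

The claims on the distance and the loss follow from (S.5)–(S.7) and Lemma S.4(a). Summing (S.8) gives $\log a_{rr'}/\log t\to-(Kv)_b/2$, and (S.3) gives the exponent of $\mathcal M$.

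If $m=1$, then (S.8) gives $1/w_{t+1}-1/w_t=K+O(t^{-1/2})$. So $Kw_t=1/t+O(t^{-3/2})$. The errors are summable, and each $\sqrt t\,a_{rr'}$ has a finite positive limit. Now use (S.3). ∎

*Proof of Corollary 1.* The sequence $A^{(t)}$ is bounded, and it accumulates at a minimizer over $\mathcal X$. By Theorem 2(b) and degeneracy, this is a regular point with $m=1$ and $k_1\in\{2,3\}$. Apply Theorem 3 from an iterate close to it. ∎

*Proof of the results of the examples.* In Example 2 take $g_*=I$ and a positive definite $2\times2$ matrix $\Gamma$. Choose a design with
$$\langle A,A'\rangle_n=\sum_{b,b'}\Gamma_{bb'}\langle A_{[b]},A'_{[b']}\rangle+\langle A_{\rm off},A'_{\rm off}\rangle,$$
where $A_{[b]}$ are the two diagonal blocks and $A_{\rm off}$ collects the other entries. Choose $y$ so that $\nabla F(A_*)=\delta(E_1+E_2)$. This tensor is orthogonal to $\mathcal T$. For small $\delta$, the proof of Theorem 2(a) shows that $A_*$ is regular and is the unique minimizer.

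Let $Q_d$ be the term of $J_2$ with $e_1$ in mode $d$. If $Y\star J=0$, then block $b$ of $J\times_dY_d$ is
$$\alpha_b(Q_d-J_2/3)+a_{d,b}J_2+a'_{d,b}\,e_0\circ e_0\circ e_0,$$
where the only constraints are $\sum_da_{d,b}=\sum_da'_{d,b}=0$. The three kinds of terms are mutually orthogonal. The gradient does not contribute to $N_{\mathcal H}$, because upper triangular matrices cannot create the entry $(1,1,1)$.

Since $\sum_{d\ge d'}\langle Q_d-J_2/3,\,Q_{d'}-J_2/3\rangle=1$, the form $N_{\mathcal H}$ splits and equals $\Gamma$ on the coordinates $\alpha$. Thus $K=4\Gamma^{-1}$. Choose $K_{11}=1$, $K_{12}=K_{21}=\gamma$ and $K_{22}=1+\gamma^2$. Then $v=(1,0)^\top$ and $Kv=(1,\gamma)^\top$.

Example 1 is the same calculation with one block and $\Gamma=1$. ∎

### S.1.5 Proof of Theorem 4

All constants in this proof depend only on $D,R,\kappa,S_1,S_2$, as do those in (S.1) and (S.2). For $A\in\mathcal X$, put $\varepsilon=\|A-A_*\|$ and $\Delta=F(A)-F(A_*)$. Then
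$$\tfrac12S_1\varepsilon^2-\eta\varepsilon\le\Delta\le\tfrac12S_2\varepsilon^2+\eta\varepsilon.\tag{S.9}$$
The loss never increases, so all iterates, including those within a sweep, satisfy $\varepsilon\le C(\varepsilon_0+\eta)$.

First we bound the progress of a sweep. The first two derivatives of $\Phi_A$ are sums of at most $D^2$ tensors with unfoldings of rank at most $R$. By Assumption 1 and the definition of $\eta$, the Hessian of $F\circ\Phi_A$ is bounded by $C$ for $\|W\|\le1$. The update of block $d$ changes the tensor by order $\|W_d\|$ and lowers the loss by order $\|W_d\|^2$. The block optimality conditions give $\|z\|\le C\|W\|$. So a sweep lowers the loss by at least $c\|z\|^2$.

Next we bound $z$ from below. Take $Y$ from Lemma S.2(b) with all $\alpha_b=1/2$, and put $W'=s+W^Y$. Then $\|W'\|\le C$, and (S.1) and (S.2) give
$$\mathcal L_AW'=A-A_*+O(\varepsilon^{3/2}).$$
The left side has unfoldings of rank at most $2R$, and the remainder has unfoldings of rank at most $4R$. Therefore
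$$C\|z\|\ge\langle\nabla F(A),\mathcal L_AW'\rangle\ge S_1\varepsilon^2-C\varepsilon^{5/2}-2\eta\varepsilon.$$

Let $C_1$ be large. If $\Delta_t\ge C_1\eta^2$, then (S.9) makes $\eta/\varepsilon_t$ small. Hence $\|z_t\|\ge c\varepsilon_t^2\ge c\Delta_t$, and $\Delta_t-\Delta_{t+1}\ge c\Delta_t^2$. As $\Delta_t$ is nonincreasing, it follows that $\Delta_t\le\max(C_1\eta^2,C/t)$. The lower bound in (S.9) completes the proof. ∎

### S.1.6 Proof of Theorem 5

In this proof put $\eta=\sigma/\sqrt n$, and write $\nabla F(A)=\Sigma_n(A-A_0)-\eta\Sigma G_n$. Then $(\Sigma_n,G_n)\to(\Sigma,G)$ in distribution. The iterates depend on the data only through this pair. By Skorokhod's representation, we may treat it as a convergent deterministic sequence.

We apply Lemma S.4 with the population loss as reference. Below, $o(\cdot)$ refers to $\min(t,n)\to\infty$. By Theorem 4 and its proof, $\bar\varepsilon_t$ is uniformly small and $\bar\varepsilon_t=o(1)$.

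Let $h=u_1\|(I-\Pi)\mathcal E_1\|_\Sigma$, which is positive by Lemma S.2(c), and put $\omega=h(h+\eta)$. Lemma S.4(b) and (c) give
$$\varepsilon+\|\nabla F(A)\|\le C(\|z\|+h+\eta),\qquad\|z\|\le C(\|z^\perp\|+\omega).$$
By Lemma S.4(d), $\omega_{t+1}/\omega_t=1+O(\bar\varepsilon_t)$. So by (S.4), the ratio $r_t=|z_t^\perp|_*/\omega_t$ satisfies $r_{t+1}\le\rho r_t+C\bar\varepsilon_t$. The starting value is fixed, so $r_0$ is bounded in $n$. Hence $z^\perp=o(\omega)$ and $z=O(\omega)$.

It follows that $\varepsilon=O(h+\eta)$ and $\mathcal L^\top\nabla F(A)=o(h+\eta)$. We also have
$$\nabla F(A)=\Sigma(A-A_0-\eta G)+o(h+\eta).$$
These relations determine $\Pi(A-A_0)$, and (S.1) determines the complementary part. We obtain
$$A-A_0=\eta\Pi G+hE^\perp+o(h+\eta).\tag{S.10}$$
Consequently $u_1\langle\nabla F(A),\mathcal E_1\rangle=h(h-\eta\zeta)+o(\omega)$. Lemma S.4(c), (S.4) and Lemma S.4(d) now give
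$$\log h_{t+1}-\log h_t=-Kh_t(h_t-\eta\zeta)+o(\omega_t).\tag{S.11}$$
In terms of $q_t=\eta^2/h_t^2$, this reads
$$q_{t+1}-q_t=2K\eta^2\{1-\zeta\sqrt{q_t}+o(1+\sqrt{q_t})\}.\tag{S.12}$$
For each fixed $t$, $h_t$ is bounded away from zero as $n\to\infty$, so $q_t=O(\eta^2)$.

If $t_n/n\to0$, summing (S.12) gives $q_{t_n}\sim2K\eta^2t_n\to0$. So $h_{t_n}^2\sim1/(2Kt_n)$ and $\eta=o(h_{t_n})$, and (S.10) proves (a). In this regime $\|z_t\|\asymp h_t^2$, so a sweep lowers the loss by order $t^{-2}$.

Suppose next that $t_n/n\to\tau\in(0,\infty)$. On the time scale $K\eta^2t$, (S.12) is an Euler scheme with vanishing errors for
$$\dot q=2(1-\zeta\sqrt q),\qquad q(0)=0.$$
The right side is continuous, grows sublinearly, is nonzero at zero, and is locally Lipschitz elsewhere. The solution is therefore unique, and the interpolated scheme converges to it by the Arzelà–Ascoli theorem. The function $V=q^{-1/2}$ solves $\dot V=-V^2(V-\zeta)$ with $V(0+)=\infty$. Thus $h_{t_n}/\eta\to V(K\sigma^2\tau,\zeta)$.

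Finally let $\tau=\infty$. By (S.11), the relative steps of $q_t$ are $o(1)$. If $\zeta>0$, then outside any neighborhood of $\zeta^{-2}$ the drift in (S.12) points toward $\zeta^{-2}$ and is bounded away from zero. If $\zeta\le0$, it is positive and bounded away from zero on every bounded interval. Hence $q_{t_n}\to\zeta^{-2}$ or $q_{t_n}\to\infty$, respectively. In both cases $h_{t_n}/\eta\to\max(\zeta,0)$. Now (S.10) proves (b). ∎

For noiseless data and a fixed design, the same argument applies with $\eta=0$ and with $F$ as its own reference. It gives $h_t^2\sim1/(2Kt)$. Lemma S.4(d) and (S.3) then give $\mathcal M(\theta_t)=t^{(k_1-1)/4+o(1)}$.

### S.1.7 Proof of Theorem 6

We use the notation of Section S.1.4. An accepted extrapolation moves the tensor by $O(\lambda)$ and lowers the loss. For small $\lambda$, the iterates therefore stay near $A_*$, and $\Delta_t\to0$ as before.

Let $A$ be the tensor entering sweep $j^2$. It was produced by $2j-2$ ordinary sweeps, so (S.7) holds with $\rho^{2j-2}$ in place of $\rho^t$. If $\|w\|<\rho^{j-1}$, then (S.5) and (S.6) give $\Delta\le C\rho^j$.

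Otherwise $\varepsilon\asymp\|w\|\asymp\|\Xi\|$, and $W=-N_{\mathcal H}^{-1}\chi^\top w+O(\varepsilon^{3/2})$. Since $\Xi_d=W_dg_{*d}^++O(\varepsilon^2)$, we have
$$\lambda\Xi_d/\|\Xi\|=g_{*d}Y_dg_{*d}^++O(\lambda\sqrt\varepsilon),\qquad g_*Y=-\lambda N_{\mathcal H}^{-1}\chi^\top w/\|\Xi\|\in\mathcal H.$$
The exponentials of the matrices $g_{*d}Y_dg_{*d}^+$ together fix $A_*$, because $Y\star J=0$. The proposed tensor is thus within $O(\varepsilon+\lambda\sqrt\varepsilon)$ of $A_*$. By Lemma S.4(d), its vector $w'$ satisfies
$$\sum_bw_b'=\sum_bw_b-\lambda\,\frac{w^\top Kw}{\|\Xi\|}+O\{(\sqrt\varepsilon+\lambda^2)\|w\|\}.$$
The subtracted term is at least $c\lambda\|w\|$. For the proposed tensor, the quadratic term in (S.5) is $O\{(\varepsilon+\lambda^2)\|w\|\}$. Fix $\lambda$ small and then take $j$ large. By (S.5), the proposed tensor has excess loss at most $(1-c\lambda)\Delta$.

In both cases,
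$$\Delta_{j^2}\le\max\{(1-c\lambda)\Delta_{(j-1)^2},\ C\rho^j\}.$$
So $\Delta_{j^2}$ decays geometrically in $j$, and monotonicity of the loss completes the proof. ∎
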